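# Discriminant Parameter Learning from Counts or Compressed Records Needs Polynomially Many Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

One round of counting gives the maximum-likelihood parameters of a NaïveBayes classifier, while the usual methods for maximum *conditional* likelihood iterate. We prove that this iteration is unavoidable for learners that see only summaries of the records. Suppose a learner has $n^k$ independent records over $n$ binary attributes, fixes its questions at the start of each round, and extracts at most $n^{1-\delta}$ bits in total from each record. Even with unlimited computation, it needs $n^{\Omega(\delta/k)}$ rounds to return a NaïveBayes or tree-augmented classifier whose conditional log likelihood beats a fair coin's by a constant. This holds for complete data that is classified perfectly by a NaïveBayes net with all table entries in $\{1/4,1/2,3/4\}$. Polynomial lower bounds on rounds follow for logistic regression from polynomially many statistical queries of inverse-polynomial tolerance, and from polynomially many locally private users. The bounds concern the fitting of these models; they do not apply to learners that may return an arbitrary classifier.

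**Keywords:** Naive Bayes, Conditional Likelihood, Logistic Regression, Statistical Queries, Round Complexity

## 1 Introduction

Belief net classifiers are attractive largely because they are cheap to train. The observed frequency estimate (OFE) collects a fixed list of counts and divides. Greiner and Zhou [GZ01] showed that one often gets a better classifier by maximizing conditional likelihood instead. Their algorithm DEP also works by counting, but it must count again after every step, since the weight it gives each record depends on the current parameters. They asked whether complete data permits a more efficient method.

For NaïveBayes and tree-augmented (TAN) structures, the task is now known to be equivalent to logistic regression, and hence convex [WGR+03, RWG+05]. That leaves open whether it can be made as *direct* as OFE. Perhaps a richer list of counts, collected once or a few times, would determine good parameters. Dagan and Feldman [DF20] ruled out a single round for large-margin classification and for linear models with a convex loss. Their result leaves room for two rounds, or for logarithmically many.

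This paper shows that the number of rounds must be polynomial, for every polynomial budget of data. The learner need not use gradients, or even averages. It may compute arbitrary functions of each record, and may return to the same record in later rounds, provided it extracts at most $n^{1-\delta}$ bits from that $(n+1)$-bit record. Some such limit is necessary, as a learner that copies whole records needs only one round. We also require the output to have log-odds of degree at most two, which covers NaïveBayes and every TAN structure.

Section 2 defines the learning model. Section 3 states the main theorem and its consequences for counts, compression and privacy. Section 4 constructs the hard distributions and lists the four facts behind the theorem. Section 5 discusses its scope, and Section 6 relates it to earlier work. All proofs are in the appendix.

## 2 Framework

A *record* is a pair $\langle \mathbf e,c\rangle$ with attributes $\mathbf e\in\{-1,1\}^n$ and class $c\in\{-1,1\}$. No value is missing. We describe a belief net with positive CPtable entries $\Theta$ by its log-odds

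$$f(\mathbf e)=\ln\frac{P_\Theta(C=1\mid \mathbf e)}{P_\Theta(C=-1\mid \mathbf e)} .$$

For NaïveBayes, $f$ is affine. For TAN [FGG97], it is a polynomial of degree at most two. Below, a *classifier* is any real polynomial of degree at most two, with no bound on its coefficients. Its negative log conditional likelihood and its error under a distribution $P$ are

$$\mathrm{LCL}_P(f)=\mathbb E_P\,\varphi\big(c f(\mathbf e)\big),\qquad \mathrm{err}_P(f)=P\big(c f(\mathbf e)\le 0\big),$$

where $\varphi(a)=\ln(1+\exp(-a))$. We call $cf(\mathbf e)$ the *margin* of the record. A fair coin, $f=0$, has $\mathrm{LCL}=\ln 2\approx0.693$. Counting ties as errors loses nothing, since a small change of the constant term sends all ties to a chosen class.

**Learning in rounds:** An *$(N,\ell,R)$-learner* has a random seed and access to at most $N$ independent records from $P$. At the start of each of $R$ rounds, it chooses for each record a function from records to bit strings of some fixed length, possibly zero. These choices may depend on the seed and on all answers from earlier rounds. It then receives the values of the chosen functions. On every run, the lengths requested from any one record sum to at most $\ell$. After the last round it returns a classifier. Its time and memory are unlimited.

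**Counting:** A *count* is the expectation under $P$ of a $[0,1]$-valued function of a record. A *counting learner with tolerance $\tau$* requests a list of counts in each round and receives each to within $\pm\tau$. It must work for all such answers. This is the statistical query model of Kearns [Kea98]. OFE uses one round of counts. A gradient or Hessian of LCL, or the loss at each of a list of candidate parameters, also takes one round after rescaling.

## 3 The Cost of Discriminant Learning

**Theorem 1** *Fix $k\ge1$, and let $n$ be sufficiently large in terms of $k$. Let $\ell\ge1$ be an integer such that*

$$r=\big\lfloor (n/\ell)^{1/(100k)}\big\rfloor\ \ge\ \ln n .$$

*There is a finite family $\{P_u\}$ of distributions over complete records with the following properties.*

*(a) For each $u$, some NaïveBayes net with all CPtable entries in $\{1/4,1/2,3/4\}$ has error $0$ and $\mathrm{LCL}\le 9^{-r}$ under $P_u$.*

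*(b) Let $R\le r$, let $u$ be uniformly random, and let $f$ be the output of any $(n^k,\ell,R)$-learner on $P_u$. Then*

$$\Pr\Big[\ \mathrm{LCL}_{P_u}(f)<\ln 2-\tfrac2r\quad\text{or}\quad \mathrm{err}_{P_u}(f)<n^{-2/5}\ \Big]\ \le\ 2^{R-r}+n^{-1/2}.$$

*(c) Some $(n^3,1,r)$-learner returns the net of part (a) with probability at least $1-1/n$, for every $u$.*

For $k\ge 3$, this family therefore needs exactly $r$ rounds at success probability $2/3$. Going from $n^3$ records to $n^k$, and from one bit per record to $\ell$, does not save even one round.

To state the consequences, call $P$ *perfectly fitted* if some NaïveBayes net with entries in $\{1/4,1/2,3/4\}$ has error $0$ and $\mathrm{LCL}\le1/n$ under $P$. Call a learner *adequate* if, on every perfectly fitted $P$, with probability at least $2/3$ its output has $\mathrm{LCL}\le0.69$ or error below $n^{-2/5}$.

**Corollary 2** *Fix $k\ge1$ and $0<\delta\le1$. The following hold for all sufficiently large $n$.*

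*(i) An adequate learner that extracts at most $n^{1-\delta}$ bits from each of $n^k$ records needs at least $\lfloor n^{\delta/(100k)}\rfloor$ rounds.*

*(ii) An adequate counting learner that requests at most $n^k$ counts per round, with tolerance $n^{-k}$, needs at least $\lfloor n^{1/(500k)}\rfloor$ rounds.*

*(iii) Suppose each of $n^k$ users holds one record and, in each round, releases at most one message through an $\alpha$-differentially private randomizer, with $\alpha\le n^{1/4}$. An adequate learner needs at least $\lfloor n^{1/(200k)}\rfloor$ rounds.*

In (iii), privacy means that changing the record changes the probability of any set of messages by a factor of at most $\exp(\alpha)$.

The net in Theorem 1(a) is a halfspace through the origin with Euclidean margin at least $\gamma=1/n$, once the records and weights are scaled to unit length. So part (ii) also gives a lower bound of $\gamma^{-\Omega(1/k)}$ rounds for *properly* learning $\gamma$-margin halfspaces to error below $\gamma^{2/5}$, from $\gamma^{-k}$ statistical queries per round of tolerance $\gamma^{k}$.

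## 4 The Hard Distributions

The distributions contain $r$ secret sign vectors. A good weight vector must correlate with the first secret, and rare records then force it to correlate with each later one. We hide the records that link secret $j$ to secret $j+1$ by cancelling their low-order moments. They become detectable once secret $j$ is known, so the learner discovers one secret per round.

### 4.1 Parameters and Encoding

With $r$ as in Theorem 1, set $L=n/\ell$ and

$$K=\Big\lfloor \frac n{4r}\Big\rfloor,\qquad B=\lceil r\sqrt K\rceil,\qquad \lambda=\frac{2rB}{K},\qquad m=\Big\lceil \frac{8k\ln n}{\ln L}\Big\rceil,\qquad \varepsilon=r^{-4m}.$$

Since $\ln n\le r\le n^{1/100}$, for large $n$ we have $K\ge n/(5r)$ and

$$\sqrt n\le B\le K,\qquad \frac{4r^2}{\sqrt n}\le\lambda\le\frac12,\qquad \lambda^2K\le5r^4 . \tag{1}$$

Also $\lambda^2\ell\le25r^5/L\le L^{-1/2}$, and $m\le 9k\ln n/\ln L$ gives $r^m\le n^{0.09}$. Therefore

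$$(\lambda^2\ell)^{m/2}\le n^{-2k},\qquad \varepsilon\ge n^{-0.36}. \tag{2}$$

We write $\nu=\exp(-r^2/16)+r^{-r}$. Note that $\nu=n^{-\omega(1)}$.

Each record is generated from a vector $z$ with entries in $\{-1,0,1\}$. The coordinates of $z$ form disjoint blocks $X_1,\dots,X_r$ of size $K$ and $Y_0,\dots,Y_{r-1}$ of size $B$.

To encode $z$, replace each nonzero $z_i$ by the pair $(z_i,z_i)$, and each zero by $(\xi_i,-\xi_i)$ for an independent fair sign $\xi_i$. This uses $2r(K+B)\le n$ attributes. Fill the others with independent fair signs, and call the result $\bar{\mathbf e}$. Finally, draw an independent fair sign $c$ and output $\langle c\,\bar{\mathbf e},c\rangle$. The record determines $z$.

The secret is $u=(u_1,\dots,u_r)$, where $u_j$ has entries $\pm1$ on $X_j$ and is zero elsewhere. Let $y_j$ be the indicator vector of $Y_j$, and put

$$w^*=\sum_{j=1}^r u_j+\sum_{j=0}^{r-1}y_j .$$

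Call $z$ *safe* if $w^*\cdot z\ge B/2$.

### 4.2 The Four Kinds of Record

The distribution $P_u$ chooses a type, generates $z$ accordingly, and encodes it. The goal type has probability $1-1/r$. Each of the other $2r$ types has probability $1/(2r^2)$.

| Type | Vector $z$ |
|---|---|
| goal | the indicator of a uniformly random $r$-subset of $Y_0$ |
| guard $j$, for $0\le j<r$ | $y_j$ |
| anchor | $x-(y_0+\dots+y_{r-1})$, conditioned on being safe, where $x$ has independent $\pm1$ entries on $X_1$ and mean $\lambda u_1$ |
| link $j$, for $1\le j<r$ | $x+y_j$, where $x\in\{-1,1\}^{X_j\cup X_{j+1}}$ has the density $\tilde g$ below |

All densities are relative to the uniform distribution on the cube. For link $j$, let $v=u_{j+1}-u_j$, a sign vector on $X_j\cup X_{j+1}$. Writing $x_S=\prod_{i\in S}x_i$, define the *planted density*

$$p(x)=\prod_i(1+\lambda v_ix_i)=\sum_S\lambda^{|S|}v_Sx_S .$$

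Let $p^{<}$ consist of the terms with $|S|<m$, and set

$$g=\varepsilon p+(1-\varepsilon p^{<})=1+\varepsilon\sum_{|S|\ge m}\lambda^{|S|}v_Sx_S . \tag{3}$$

The function $g$ has mean $1$ and no other terms of degree below $m$. It may be negative on a very small set, so we define $\tilde g$ to be the density proportional to

$$h=\big(\varepsilon p+(1-\varepsilon p^{<})_+\big)\cdot\mathbf 1[x+y_j\text{ is safe}].$$

Let $Q_j^u$ be the law of a link-$j$ record. Let $U_j$ be the law of a *decoy*, which is the encoding of $x+y_j$ for uniform $x$. Decoys do not depend on $u$.

### 4.3 Four Properties

First, the adjustment from $g$ to $\tilde g$ is negligible.

**Proposition 3** *For every link, $\|\tilde g-g\|_1\le6\nu$, and $\tilde g\ge\varepsilon p/2$ on the safe set.*

Second, a good classifier must correlate with every secret. Given $f$, let $w(f)$ be the vector whose $i$th entry is the sum of the linear coefficients of $f$ on the two attributes that encode $z_i$.

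**Proposition 4** *If $w(f)\cdot u_J\le0$ for some $J\in\{1,\dots,r\}$, then $\mathrm{LCL}_{P_u}(f)\ge\ln2-2/r$ and $\mathrm{err}_{P_u}(f)\ge n^{-2/5}$.*

Third, a short summary cannot tell a link from a decoy while both of its secrets are unknown.

**Proposition 5** *Let $\Psi$ be a fixed function of a record with at most $2^\ell$ values. For every link $j$, and uniform $u_j,u_{j+1}$,*

$$\mathbb E_u\sum_a\big|Q_j^u(\Psi=a)-U_j(\Psi=a)\big|\ \le\ 3n^{-2k}.$$

Finally, this remains true along an interactive run. The *transcript* of a learner is its seed together with all the answers it receives.

**Proposition 6** *Let $u$ be uniform, and let $T$ be the transcript of an $(n^k,\ell,R)$-learner on $P_u$, with $R\le r$. The law of $(u,T)$ is within total variation distance $n^{-1/2}$ of a law under which $(u_{R+1},\dots,u_r)$ is uniform and independent of $T$.*

## 5 Discussion

**Summary:** On the same structure and the same complete data, likelihood can be maximized with one round of counts, while even a slight gain in conditional likelihood can take polynomially many. The obstacle is not a local optimum, since the NaïveBayes task is convex. Nor is it a lack of information, by Theorem 1(c).

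**Why the chain can be long:** Each link lets the correlation between the weights and the next secret drop a little. This slack, $B$, must exceed the random fluctuations of the records that provide the camouflage. We place the planted records at distance $\lambda K=2rB$, so that all the links together use up less than half of it.

Hiding records this far out through order $m$ forces their mass down to $r^{-O(m)}$. For $\ell\le n^{1-\delta}$, however, a constant $m$ defeats any fixed polynomial budget. The planted mass is then inverse polynomial, which is enough to control the conditional likelihood.

**Tradeoff:** Greiner and Zhou suggested spending little effort on structure and more on parameters. Theorem 1 shows a cost of that choice: the effort on parameters may have to be sequential. Letting the learner choose a TAN structure does not remove this cost.

**Limits of the result:**

- The restriction on the output is essential for this family. A fixed rule of higher degree can recognize an anchor and read the class from the attributes of the $Y$ blocks.
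- The gap in LCL is constant, but the gap in classification error is only inverse polynomial.
- Corollary 2(ii) covers methods that tolerate inverse-polynomial errors in their counts. It does not cover unrestricted exact arithmetic, which can encode a whole sample in one count.
- A method that updates after every record, such as stochastic gradient descent or the method of [SZLM08], uses one round per update.
- The exponents are small and have not been optimized. The result is asymptotic and worst-case.

## 6 Related Results

Greiner and Zhou [GZ01] proved that conditional likelihood is NP-hard to optimize for general structures and incomplete data. Our bound needs no complexity assumption, and it concerns the case that [WGR+03, RWG+05] showed to be convex. The appeal of counting has led to iterative schemes such as the TM algorithm [EL01], and to approximations that keep generative estimates or decomposable scores [GD04, CROM11]. Corollary 2(ii) limits what any few-round method of this kind can guarantee.

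The closest earlier work is by Dagan and Feldman [DF20], following Daniely and Feldman [DF19]. Their lower bounds are for non-interactive algorithms. Within that setting they are stronger than ours: they rule out exponential budgets, and the classification bound allows arbitrary hypotheses. We obtain polynomially many rounds at every polynomial budget, and allow nearly linear communication per record. Other separations between forms of interaction use specially designed tasks, such as masked parity [KLN+11] and pointer chasing [JMNR19].

Many lower bounds for convex optimization assume that the objective is seen only through a local oracle [Nem94, STU17, BJL+19, MNS26]. They do not apply directly to a learner that can compute arbitrary statistics of the data. Arjevani and Shamir [AS15] proved multi-round bounds for distributed optimization under a structural assumption on the algorithm, and asked for bounds without one. We make no assumption on the messages, though our parties hold single records and theirs hold whole objective functions. Dagan, Kur and Shamir [DKS19] proved memory bounds for linear prediction in one streaming pass.

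Several ingredients of our proof are borrowed. A chain of hidden directions with a small slack at each step goes back to Nemirovski [Nem94]. Hiding a direction by matching moments is the method of [DKS17], and is also central to [DF20]. The use of hypercontractivity to limit what a short message reveals follows [GKK+07]. The reduction from private messages to short ones uses rejection sampling, as in [BS15]. What we add is a chain of rare, moment-hidden constraints inside one logistic regression problem with bounded weights, together with an analysis that allows records to be revisited.

## 7 Conclusions

### 7.1 Future Work

1. Our exponent decreases as $1/k$. We do not know whether this is necessary, or whether some fixed power of $n$ is a lower bound for every polynomial budget.
2. We do not know whether polynomially many rounds are needed, at every polynomial budget, to reach a small *constant* classification error on perfectly fitted distributions.

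### 7.2 Contributions

We have answered one natural form of Greiner and Zhou's efficiency question. With a polynomial budget, no learner can approximately maximize the conditional likelihood of NaïveBayes or TAN in $n^{o(1)}$ rounds of approximate counting. This is so even for complete binary data and a perfect classifier with moderate parameters. The same holds for locally private messages, and for arbitrary summaries of $n^{1-\delta}$ bits per record.

## A Proofs

Throughout, $n$ is sufficiently large. Besides Hoeffding's inequality, we use the hypercontractive inequality [OD14, Chapters 9–10] in two forms. For $F=\sum_S\hat F(S)x_S$ on the uniform cube,

$$\|F\|_s^2\le\sum_S(s-1)^{|S|}\hat F(S)^2\qquad(s\ge2), \tag{4}$$

$$\sum_S\rho^{|S|}\hat F(S)^2\le\|F\|_{1+\rho}^2\qquad(0\le\rho\le1). \tag{5}$$

We first record a tail bound. By Hoeffding's inequality, a sum of at most $2K$ independent signs deviates from its mean by $B/2$ or more, in a given direction, with probability at most

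$$\exp\big(-B^2/(16K)\big)\le\exp(-r^2/16). \tag{6}$$

For an anchor before conditioning, $w^*\cdot z$ has mean $\lambda K-rB=rB$. For a link, it has mean $B$ both when $x$ is uniform and when $x$ has density $p$, because $w^*\cdot v=K-K=0$. In all three cases, $z$ is unsafe with probability at most $\exp(-r^2/16)$.

**Proof of Proposition 3:** By (4) and (1),

$$\|p^{<}\|_r^2\ \le\ \sum_{i<m}(2Kr\lambda^2)^i\ \le\ (10r^5)^m\ \le\ r^{6m}.$$

Hence $\|\varepsilon p^{<}\|_r\le r^{-m}$. Put $d=(|\varepsilon p^{<}|-1)_+$. Since $d\le|\varepsilon p^{<}|^r$, we have

$$\mathbb E\,d\le r^{-r},\qquad |1-\varepsilon p^{<}|\le2+d. \tag{7}$$

Now

$$h-g=(\varepsilon p^{<}-1)_+-\big(\varepsilon p+(1-\varepsilon p^{<})_+\big)\mathbf 1[\text{unsafe}].$$

By (6) and (7), $\|h-g\|_1\le 3\exp(-r^2/16)+2r^{-r}\le3\nu$.

As $\mathbb E g=1$, it follows that $\|\tilde g-h\|_1=|1-\mathbb Eh|\le3\nu$, which proves the first claim. The second follows from $\mathbb Eh\le2$. ∎

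**Proof of Proposition 4:** Write $w=w(f)$ and $A=w\cdot y_0$. Call a distribution of records *basic* if it is a guard, an anchor before conditioning, or the encoding of $x+y_j$ with $x$ drawn from the planted density of link $j$. In each case the coordinates of $z$ are independent and its support is fixed.

*Step 1.* We claim that, under a basic distribution,

$$\Pr\big[cf(\mathbf e)\le w\cdot\mathbb Ez\big]\ge1/24. \tag{8}$$

Split $f$ into its linear part $\beta\cdot\mathbf e$ and its even part $f_0$. Then

$$cf(\mathbf e)=\beta\cdot\bar{\mathbf e}+cf_0(\bar{\mathbf e}).$$

The variable $V=\beta\cdot\bar{\mathbf e}-w\cdot\mathbb Ez$ is a sum of independent terms, each a multiple of a centered sign with bias $0$ or $\pm\lambda$. The fourth moment of such a term is at most $(1+3\lambda^2)/(1-\lambda^2)\le3$ times its squared variance. Thus $\mathbb EV^4\le3\sigma^4$, where $\sigma^2=\mathbb EV^2$.

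If $\sigma>0$, Hölder's inequality gives $\mathbb E|V|\ge\sigma/\sqrt3$. Since $V$ is centered, Cauchy–Schwarz gives

$$\tfrac12\mathbb E|V|=\mathbb E(-V)_+\le\sigma\sqrt{\Pr[V<0]}.$$

So $\Pr[V\le0]\ge1/12$, which also holds if $\sigma=0$. Given $\bar{\mathbf e}$, the term $cf_0(\bar{\mathbf e})$ is nonpositive with probability at least $1/2$. This proves (8).

By (6), the event in (8) occurs together with safety with probability at least $1/25$. By construction and Proposition 3, $P_u$ is at least $\varepsilon/(4r^2)$ times the safe part of any basic distribution. So if $\bar z$ is the mean of $z$ under any basic distribution, (2) gives

$$P_u\big(cf(\mathbf e)\le w\cdot\bar z\big)\ \ge\ \frac{\varepsilon}{100r^2}\ \ge\ n^{-2/5}. \tag{9}$$

*Step 2.* Add the means of the anchor, the planted links $1,\dots,J-1$, and the guards $J,\dots,r-1$:

$$\Big(\lambda u_1-\sum_{j=0}^{r-1}y_j\Big)+\sum_{j=1}^{J-1}\big(\lambda(u_{j+1}-u_j)+y_j\big)+\sum_{j=J}^{r-1}y_j\ =\ \lambda u_J-y_0 .$$

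There are $r$ summands, and the inner product of the right side with $w$ is at most $-A$. So one summand $\bar z$ has $w\cdot\bar z\le-A/r$. By (9),

$$P_u\big(cf(\mathbf e)\le-A/r\big)\ge n^{-2/5}. \tag{10}$$

*Step 3.* If $A\ge0$, the error bound follows from (10). If $A<0$, it follows from (9) applied to guard $0$.

For LCL, suppose first that $A\le2B/r^2$. The mean margin of a goal record is $rA/B\le2/r$. The function $\varphi$ is nonnegative and satisfies $\varphi(a)\ge\ln2-a/2$, so

$$\mathrm{LCL}_{P_u}(f)\ge(1-1/r)(\ln2-1/r)\ge\ln2-2/r .$$

Suppose instead that $A>2B/r^2$. Using (10) and $\varphi(a)\ge-a$,

$$\mathrm{LCL}_{P_u}(f)\ge n^{-2/5}\cdot\frac{2B}{r^3}\ge2n^{0.07}>\ln 2 .$$

This covers both cases. ∎

**Proof of Proposition 5:** Let $q_a(x)$ be the probability that the encoding of $x+y_j$ has $\Psi=a$, and let $\mu_a=\mathbb E q_a$. These functions do not depend on $u$, take values in $[0,1]$, and sum to $1$.

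The sum to be bounded is $\sum_a|\mathbb E[(\tilde g-1)q_a]|$. Replacing $\tilde g$ by $g$ changes it by at most $6\nu$. By (3),

$$\mathbb E[(g-1)q_a]=\varepsilon\sum_{|S|\ge m}\lambda^{|S|}v_S\,\hat q_a(S).$$

As $v$ is uniform, the variables $v_S$ are orthonormal. Use Cauchy–Schwarz, then $\lambda^2\ell\le1$, then (5) with $\rho=1/\ell$:

$$\begin{aligned}
\mathbb E_u\big|\mathbb E[(g-1)q_a]\big|
&\le\Big(\sum_{|S|\ge m}\lambda^{2|S|}\hat q_a(S)^2\Big)^{1/2}\\
&\le(\lambda^2\ell)^{m/2}\Big(\sum_S\ell^{-|S|}\hat q_a(S)^2\Big)^{1/2}\\
&\le(\lambda^2\ell)^{m/2}\,\|q_a\|_{1+1/\ell}\ \le\ n^{-2k}\mu_a^{\ell/(\ell+1)} .
\end{aligned}$$

There are at most $2^\ell$ values $a$, and $\sum_a\mu_a=1$. Concavity gives $\sum_a\mu_a^{\ell/(\ell+1)}\le(2^\ell)^{1/(\ell+1)}\le2$. The total is at most $2n^{-2k}+6\nu\le3n^{-2k}$. ∎

**Proof of Proposition 6:** Fix the learner's seed and the type of each record. These are independent of $u$, so we may average over them at the end. Write $N=n^k$ and $\kappa=3n^{-2k}$.

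For $1\le s\le r$, let *world $s$* be the experiment in which every link-$j$ record with $j\ge s$ is replaced by an independent decoy. In world $0$, all links are decoys, and the anchors also use uniform $x$ without conditioning. World $r$ is the real experiment. In world $s$, the records depend on $u$ only through $u_1,\dots,u_s$.

Let $T_t$ be the transcript after $t$ rounds, and let $D_{t,s}$ be the law of $(u,T_t)$ in world $s$. We show by induction on $t\le R$ that

$$\mathrm{TV}(D_{t,s},D_{t,t})\le tN\kappa\qquad\text{for all }s\text{ with }t\le s\le r. \tag{11}$$

This is trivial for $t=0$. Let $t\ge1$.

*Step 1.* For a possible transcript $T$, let $A_i(T)$ be the set of values of record $i$ that give the answers attributed to that record in $T$. The transcript is $T$ exactly when every record $i$ lies in $A_i(T)$. Given $u$, the probability of $T$ is therefore a product over the records.

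Worlds $s$ and $t$ differ only on the set $I$ of link records whose index $j$ satisfies $t\le j<s$. For $i\in I$ with link index $j$, define

$$W_i=\frac{Q_j^u(A_i(T_t))}{U_j(A_i(T_t))}.$$

On transcripts of positive probability in world $t$, the likelihood ratio of world $s$ to world $t$ is $\prod_{i\in I}W_i$. Writing $\mathbb E_t$ for expectation in world $t$, we get

$$\mathrm{TV}(D_{t,s},D_{t,t})=\mathbb E_t\Big(1-\prod_{i\in I}W_i\Big)_+\le\mathbb E_t\Phi,\qquad \Phi=\min\Big\{1,\sum_{i\in I}|W_i-1|\Big\}.$$

*Step 2.* The variable $\Phi$ is determined by $u$, $T_{t-1}$, and the round-$t$ answers of the records in $I$. In both world $t$ and world $t-1$, given $(u,T_{t-1})$, these records are independent decoys conditioned on the sets $A_i(T_{t-1})$.

So the conditional expectation of $\Phi$ is the same $[0,1]$-valued function of $(u,T_{t-1})$ in both worlds. By the induction hypothesis,

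$$\mathbb E_t\Phi\le\mathbb E_{t-1}\Phi+\mathrm{TV}(D_{t-1,t},D_{t-1,t-1})\le\mathbb E_{t-1}\Phi+(t-1)N\kappa .$$

*Step 3.* Work in world $t-1$. Fix $i\in I$, with link index $j\ge t$, and condition on all the other records. Record $i$ still has law $U_j$. The secrets $u_j,u_{j+1}$ are still uniform and independent of it.

Let $\Psi$ map the value of record $i$ to the resulting transcript $T_t$. This transcript is determined by the concatenated answers of record $i$. Those strings have length at most $\ell$. They form a prefix-free set, because the earlier answers determine the length of the next one. So $\Psi$ has at most $2^\ell$ values.

Moreover, $\Psi^{-1}(T)=A_i(T)$ for every $T$ in the range of $\Psi$. Proposition 5 now gives $\mathbb E_{t-1}|W_i-1|\le\kappa$. Summing over $i$ yields $\mathbb E_{t-1}\Phi\le N\kappa$, which proves (11).

Finally, take $t=R$ and $s=r$. The distance is at most $3rn^{-k}\le n^{-1/2}$, and $D_{R,R}$ has the required independence. ∎

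**Proof of Theorem 1:** (a) Use a uniform class prior. Let each attribute that encodes $z_i$ equal the class with probability $3/4$ if $w_i^*=1$, and with probability $1/4$ if $w_i^*=-1$. Let the remaining attributes be uniform.

The margin of the encoding of $z$ is then $(2\ln3)\,w^*\cdot z$. Goal records have $w^*\cdot z=r$. All other records are safe, so they have $w^*\cdot z\ge B/2\ge r$. Every record is thus classified correctly, with loss at most $9^{-r}$.

(b) By Proposition 4, the event in question implies that $w(f)\cdot u_J>0$ for every $J>R$. Under the comparison law of Proposition 6, given the transcript, these $r-R$ events are independent and each has probability at most $1/2$. Adding the total variation distance gives the bound.

(c) The learner can compute $z$ and the type from a record. It finds $u_j$ in round $j$, as follows.

In round $1$, for each $i\in X_1$, consider the statistic $z_i\mathbf 1[\text{anchor}]$. By (6), its mean is $(\lambda u_{1,i}+O(\nu))/(2r^2)$.

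In round $j+1$, knowing $u_j$, consider for each $i\in X_{j+1}$ the statistic

$$z_i\cdot\mathbf 1[\text{link }j]\cdot\mathbf 1[u_j\cdot z\le-\lambda K/2].$$

By (6), the last indicator is $1$ with probability at least $1-\nu$ under $p$, and with probability at most $\nu$ under the uniform density. Using (3), (7) and Proposition 3, the mean of this statistic is $(\varepsilon\lambda u_{j+1,i}+O(\nu))/(2r^2)$.

In both cases the mean has the sign of the secret entry. By (1) and (2), its magnitude is at least $\varepsilon\lambda/(4r^2)\ge n^{-0.86}$.

For each entry, take $n^2$ fresh records and ask each for one sign: the statistic if it is nonzero, and otherwise a fair sign from the seed. The majority is wrong with probability at most $\exp(-n^{0.28}/2)$. There are at most $n$ entries. So $n^3$ records suffice to recover $u$, and hence the net of part (a), with probability at least $1-1/n$. ∎

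**Proof of Corollary 2:** Every $P_u$ is perfectly fitted, since $9^{-r}\le1/n$, and $0.69<\ln2-2/r$ for large $n$. By Theorem 1(b), an $(n^k,\ell,R)$-learner with $R<r$ succeeds on some $P_u$ with probability at most $1/2+o(1)$. This rules out any adequate learner that it can simulate with failure probability $o(1)$.

(i) Take $\ell=\lfloor n^{1-\delta}\rfloor$.

(ii) Suppose fewer than $\lfloor n^{1/(500k)}\rfloor$ rounds are used. Answer each count from $\lceil n^{2k+1}\rceil$ fresh records. Each reports one bit, saying whether the requested function exceeds an independent uniform threshold drawn from the seed. By Hoeffding's inequality, all the averages are within the tolerance with probability $1-o(1)$. At most $n^{5k}$ records are used, so Theorem 1 applies with $\ell=1$ and with $5k$ in place of $k$.

(iii) Suppose fewer than $\lfloor n^{1/(200k)}\rfloor$ rounds are used. To simulate a randomizer, use the seed to draw $\lceil n\exp(\alpha)\rceil$ independent proposals from its output law on one fixed reference record.

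The user accepts each proposal with probability $\exp(-\alpha)$ times the density ratio of the user's own output law to the reference law. By privacy, this is at most $1$. The user then sends the index of the first accepted proposal. Some proposal is accepted except with probability $\exp(-n)$, and the first accepted one has exactly the right law.

Each message takes at most $2\alpha+2\log_2n$ bits, so each user sends at most $\lfloor\sqrt n\rfloor$ bits in total. Apply Theorem 1 with $\ell=\lfloor\sqrt n\rfloor$. ∎
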